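# The Price of Late Keys: Tight Memory-Traffic Bounds for Recurrent Attention in the Cell-Probe Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Recurrent Transformer layer, all queries are known in advance, while keys and values appear one position at a time. Oncescu et al. evaluate such attention by a tiling that moves $O(N\log N)$ vectors for $N$ tokens. We determine how far this can be improved by algorithms that may preprocess the queries, encode memory arbitrarily, randomize, and make constant additive error.

We work in the cell-probe model, with unlimited scratch space within a token and at most $\sqrt N$ vectors' worth of fast memory kept between tokens. Inputs are sign vectors of dimension $d\ge\log^3N$, and a cell is between $\log N$ addresses and one vector wide. If scores are $\gamma\langle q,k\rangle/\sqrt d$ with $\gamma\ge1$, and each output coordinate may fail with probability $\eta\le1/3$, then the optimal traffic in bits is

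$$\Theta\!\left(Nd\log N\cdot\min\left\{1,\ \frac{\gamma^2\,(\log\log N+\log(1/\eta))}{(\log\log N)^2}\right\}\right).$$

Hence the tiling is optimal among approximate algorithms that succeed with high probability. With the usual scaling $\gamma=1$ and constant failure probability, it can be improved by a factor of $\Theta(\log\log N)$ and no more.

## 1 Introduction

The Recurrent Transformer (RT) of Oncescu et al. (2026) computes each stored key–value pair from the output of its own layer. The pair at position $t$ therefore exists only after attention at position $t$ has been evaluated. Queries depend only on the layer input and are available from the start. Oncescu et al. use this to cover the causal attention matrix by dyadic tiles. Charging each tile once for its operands, traffic falls from order $N^2$ to order $N\log N$ vectors.

Under the same accounting, a standard Transformer needs one tile and moves $O(N)$ vectors. We ask whether recurrence must pay the extra logarithm. An algorithm has many possible ways around it. It could index the queries, store coded mixtures of vectors, skip keys of small weight, or sample. We bound all such strategies at once, and the answer has three parts.

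**(i) Early queries.** The usual proof of a logarithmic data-structure bound charges each read to the time since the cell was written. Cells prepared from the queries have no useful age, and one such cell may describe queries at many future distances. We show by an entropy potential that a bit read from memory can still be charged only a constant number of times across all distances.

**(ii) Approximation.** Bounds for online convolution recover many input bits from each output. An attention output of constant accuracy does not support this argument. We instead bound the cost of certifying that *no* key has a large score. We prove that two parties must reveal a constant fraction of their vectors to find one weakly correlated query–key pair.

**(iii) What can be saved.** When scores are moderate and occasional failures are allowed, the tiling can run on short sketches and only propose candidate keys. Reweighting a few candidates by their true scores gives the output. This matches the lower bound as a function of both the score scale and the failure probability.

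**Contributions.**

- In Sections 2 and 3, we define the model and state the tight bound. Table 1 lists its main cases.
- In Section 4, we bound the information that crosses all large tiles in terms of the traffic of the algorithm.
- In Section 5, we give the two-party bound for finding a correlated pair.
- In Section 6, we give the matching algorithms.

The appendices contain complete proofs.

| Score scale | Failure probability per output coordinate | Optimal traffic |
|---|---|---|
| $\gamma\ge\sqrt{\log\log N}$, including unscaled scores | any $\eta\le1/3$ | $\Theta(Nd\log N)$ |
| any $\gamma\ge1$ | $\eta\le1/N$, including deterministic algorithms | $\Theta(Nd\log N)$ |
| $\gamma=1$ | $1/\log N\le\eta\le1/3$ | $\Theta(Nd\log N/\log\log N)$ |

*Table 1: Traffic for constant additive error, under the assumptions of Theorem 3.1.*

## 2 Model overview and notation

**Notation.** The sequence length is $N=2^h$, positions are $0,\dots,N-1$, and $\lambda=\ln h$. The logarithm $\log$, entropy $\mathbb H$ and mutual information $\mathbb I$ use base 2. A **tile** of size $n$ is a pair $(I,J)$ consisting of the left and right halves of a dyadic interval of length $2n$. Every pair $j<t$ satisfies $j\in I$ and $t\in J$ for exactly one tile. At each of the $h$ levels, the tile sizes sum to $N/2$.

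### 2.1 The attention problem

Position $t$ has a query $q_t$, a temporary pair $(k_t^{\rm temp},v_t^{\rm temp})$ and a persistent pair $(k_t,v_t)$. All these vectors lie in $\{\pm1\}^d$, so they are already RMS-normalized. With $s(q,k)=\gamma\langle q,k\rangle/\sqrt d$, the RT attention output is

$$a_t=\frac{e^{s(q_t,k_t^{\rm temp})}\,v_t^{\rm temp}+\sum_{j<t}e^{s(q_t,k_j)}\,v_j}{e^{s(q_t,k_t^{\rm temp})}+\sum_{j<t}e^{s(q_t,k_j)}}.$$

The conventional scaling is $\gamma=1$. The formula written by Oncescu et al. has no factor $1/\sqrt d$ and corresponds to $\gamma=\sqrt d$. We call the queries and temporary pairs the **early data**.

An algorithm is **$(\varepsilon,\eta)$-accurate** if, for every fixed input, position $t$ and coordinate $c$, its output $\hat a_t$ satisfies

$$\Pr\big[\,|\hat a_{t,c}-a_{t,c}|>\varepsilon\,\big]\le\eta.$$

### 2.2 The memory model

Slow memory has $2^\ell$ cells of $w$ bits, where $\ell\ge1$. A **probe** reads or writes one cell. The algorithm also has an $M$-bit fast state and free access to a random tape.

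First, at no cost, it sets slow memory and the fast state to any function of the early data and the tape. Then, in step $t=0,\dots,N-1$, it

1. receives the early data of position $t$,
2. outputs $\hat a_t$, and
3. receives $(k_t,v_t)$.

It may probe adaptively throughout the step. Computation and scratch space are unlimited, but only slow memory and the fast state survive to the next step. Its **traffic** is $w$ times the expected number of probes on the worst input.

Unlimited scratch space is what lets a tile be charged only once for its operands. The persistent pair is supplied from outside, as it is to the attention routine of Oncescu et al. by their MLP and projections. Some such separation is needed in a model with free computation, since one step could otherwise evaluate the whole layer.

### 2.3 Closest Related Work

The dyadic schedule goes back to Fischer and Stockmeyer (1974), and reached sequence models through Flash Inference (Oncescu et al., 2025). Among covers of all pairs $j<t$ by rectangles, its total side length $N\log N$ is optimal by Hansel's lemma (1964). That argument does not apply to algorithms that encode vectors or skip pairs.

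The closest general lower bounds are those of Clifford and Jalsenius (2011) and Clifford, Jalsenius and Sach (2014), for online convolution and related problems. They apply the information-transfer method of Pătraşcu and Demaine (2006) to a fixed known operand, and they rely on the entropy of exact outputs. Our instance borrows their use of power-of-two offsets. Its outputs, however, are almost constant, and its known operand is random and must itself be fetched from memory.

For attention, Saha and Ye (2024) prove I/O bounds with a bounded cache for algorithms that compute the entries of $QK^\top$. Our algorithms need not compute any particular score. We know of no earlier superlinear traffic bound for unrestricted approximate attention with early queries.

## 3 Optimal Traffic of Recurrent Attention

Write $u=\ln(1/\eta)$, with $u=\infty$ when $\eta=0$, and set

$$\varphi=\min\left\{1,\ \frac{\gamma^2(\lambda+u)}{\lambda^2}\right\}.$$

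**Theorem 3.1.** *Fix $\varepsilon\in(0,1)$ and let $N$ be a sufficiently large power of two. Let $d\ge\log^3N$, $\gamma\ge1$, $0\le\eta\le1/3$ and $0\le M\le d\sqrt N$.*

*(a) On some input, every $(\varepsilon,\eta)$-accurate algorithm makes an expected number $P$ of probes satisfying*

$$(w+\ell\log N)\,P\ \ge\ c\,\varphi\,Nd\log N,$$

*where $c>0$ is an absolute constant.*

*(b) If $w\le d$ and $\ell\ge2\log(Nd)$, there is an $(\varepsilon,\eta)$-accurate algorithm with traffic $O_\varepsilon(\varphi\,Nd\log N)$ that uses no fast state.*

*In particular, if $\ell\ge2\log(Nd)$ and $\ell\log N\le w\le d$, the optimal traffic is $\Theta_\varepsilon(\varphi\,Nd\log N)$.*

The condition $\ell\log N\le w\le d$ holds, for example, when a cell holds one key and memory has size polynomial in $N$.

In the hard instance, all values are constants known to the algorithm, and we use only the sign of one output coordinate. The traffic is therefore forced by matching queries to keys.

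## 4 How Much Early Queries Can Help

An arbitrary algorithm need not follow the tiling, but we can use the tiles to analyze it. Call a tile **large** if its size is at least $n_0=2^{\lceil2h/3\rceil}$. Large tiles occupy $K=\lfloor h/3\rfloor$ levels.

**Theorem 4.1.** *Let $x_0,y_0,\dots,x_{N-1},y_{N-1}$ be independent finite random variables. Suppose $x_t$ determines the persistent pair at position $t$, and $y_t$ determines its early data. Consider an algorithm with $M\le d\sqrt N$ that makes $P$ probes in expectation on this input. For every large tile there is a random variable $\Pi_{I,J}$ such that:*

1. *$x_I$ and $y_J$ are independent given $\Pi_{I,J}$;*
2. *$\Pi_{I,J}$ determines the set $\{t\in J:\hat a_{t,1}<0\}$;*
3. *summing over all large tiles,*

$$\sum_{(I,J)}\big[\mathbb I(x_I;\Pi_{I,J})+\mathbb I(y_J;\Pi_{I,J})\big]\le2(w+\ell h)P+4dN^{5/6}+\frac{KN}{2}.$$

The variable $\Pi_{I,J}$ records a conversation in which one party runs the steps in $I$ and another runs those in $J$. Simulations of this kind appear in Pătraşcu and Thorup (2011) and Yu (2016).

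The new issue is that the steps in $I$ can read about the queries in $J$. Charging those reads separately at each level would lose the factor $\log N$ that we want to prove. Instead, we track the entropy of everything read during an interval, conditioned on all keys and on the queries up to the end of that interval. When $I$ and $J$ merge, the queries in $J$ join the conditioning. The total entropy then drops by at least what $I$ had learned about them, and these drops telescope. Appendix A gives the proof.

## 5 The Cost of Finding One Correlated Pair

Let $X_1,\dots,X_m,Y_1,\dots,Y_m$ be independent and uniform in $\{\pm1\}^b$. Let $(j,t)$ be uniform in $[m]^2$ and independent of all other variables. Define

$$\Lambda_z(x,y)=\prod_{c=1}^b\left(1+\frac{z\,x_cy_c}{\sqrt b}\right),\qquad \Pr\nolimits_z[E]=\mathbb E\big[\mathbf 1_E\,\Lambda_z(X_j,Y_t)\big].$$

For real $0\le z\le\sqrt b$, this is a probability law. It plants correlation $z/\sqrt b$ in the pair $(X_j,Y_t)$, shifting their inner product by $z\sqrt b$. Finding such a pair is a two-party form of Valiant's light bulb problem (1988).

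Below, $T$ represents the queries that a protocol declares to have no partner. If the protocol reveals little information, the planted query often lands in $T$.

**Theorem 5.1.** *For every $A\ge1$ there are $\delta>0$ and $m_0$ with the following property. Let $m\ge m_0$, $b\ge m^2$ and $1\le\tau\le m^{1/4}$. Suppose that, with nothing planted, $X$ and $Y$ are independent given a random variable $\Pi$, and*

$$\mathbb I(X;\Pi)+\mathbb I(Y;\Pi)\le\delta mb.$$

*Let $T\subseteq[m]$ be determined by $\Pi$, with $\mathbb E|T|\ge0.6m$. Then:*

*(i) If $\tau\le A\sqrt{\ln m}$, then $\Pr_\tau[t\in T]\ge1/2$.*

*(ii) For some $z\in[\tau,2\tau]$, we have $\Pr_z[t\in T]\ge\frac1{12}e^{-\tau^2/A^2}$.*

Taking $T$ to be either empty or all of $[m]$ gives a communication bound. For $b\ge m^2$, detecting a planted pair of strength $\tau=A\sqrt{\ln m}$ with error $1/3$ takes $\Omega_A(mb)$ bits.

For comparison, Hadar, Liu, Polyanskiy and Shayevitz (2019) show that detecting correlation $\tau/\sqrt b$ in a single known pair takes $\Omega(b/\tau^2)$ bits. Paying that price for every vector gives only $mb/\log m$. Recovering the missing $\log m$ is what makes Theorem 3.1 tight at constant failure probability.

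The proof discards vectors about which $\Pi$ reveals too much, and then views the planted probability as a polynomial in a complex variable $z$. On the real axis it is bounded because it is a probability. On the imaginary axis it grows slowly, by an inequality of Beckner (1975). This step is a version, with the sharp leading exponent, of the Fourier decay that Rao and Yehudayoff (2018) prove for inner products on large rectangles.

The maximum principle then gives slow growth throughout a disk, so the polynomial is close to one of low degree. Part (ii) follows from Chebyshev's extremal property, as in the polynomial method. For part (i), averaging over the $m^2$ pairs makes every nonconstant low-degree coefficient negligible.

Appendix B proves Theorem 5.1. Appendix C places a copy of this problem in every large tile and deduces Theorem 3.1(a).

## 6 Sketched Tiling

When $\varphi=1$, the tiling of Oncescu et al. attains the bound after rounding. When $\varphi<1$, we use the following algorithm.

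**Algorithm 1: Sketched tiling.**

1. Sample $\lceil32\varphi d\rceil$ coordinates, independently and uniformly. The *sketch* of a query or key is its restriction to these coordinates.
2. Run the dyadic tiling on sketches. For each query, maintain $O_\varepsilon(\sqrt h\,\lambda^2)$ independent samples from the softmax of the estimated scores.
3. At step $t$, read the full keys and values sampled for $q_t$. Weight each sample by $e^{\text{true score}-\text{estimated score}}$.
4. Split the samples into groups, and output the coordinatewise median of the groups' weighted averages.

Shorter sketches make the $h$ levels of tiling cheaper, but they increase the variance of the estimated scores. The number of samples needed grows exponentially in this variance. We can afford about $\sqrt h$ samples, which allows variance of order $\ln h$. This is the source of the $\log\log N$ saving. Appendix D gives the analysis.

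The ingredients have precedents in efficient decoding. SparQ estimates scores from a subset of coordinates (Ribar et al., 2024), and MagicPIG estimates attention by self-normalized importance sampling (Z. Chen et al., 2025).

## 7 Related Work

**I/O complexity of attention.** FlashAttention (Dao et al., 2022) and the bounds of Saha and Ye (2024) concern a bounded cache with all inputs present. Papp, Sobczyk and Zouzias (2026) study approximate attention in that setting. Their lower bounds beyond the first cache regime are specific to one approximation algorithm. These works measure the cost of limited cache capacity, whereas we measure the cost of late arrival.

**Space and time for approximate attention.** J. Y. Chen et al. (2026) study the storage needed for streaming attention. Haverbeck et al. (2026) study running time, including after the key–value cache has been preprocessed. In our problem the queries are preprocessed and computation is free.

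**Online search.** Maximum inner product search is decomposable in the sense of Bentley and Saxe (1980), whose method handles insertions with logarithmic overhead. The remark ending Appendix C shows that, in our parameter range, a logarithmic overhead in traffic remains necessary even with queries known in advance and one-bit answers.

## 8 Discussion and Conclusion

Under the accounting that gives the Recurrent Transformer its $N\log N$ traffic, and within the range of Theorem 3.1, the logarithm cannot be removed. Query preprocessing, coding and constant additive error give no asymptotic saving when outputs must be correct with high probability. Allowing constant failure probability saves a factor of order $\log\log N$ at the conventional score scale.

The result has several limits. It is asymptotic, and the constants in the lower bound are far too weak to predict performance on current hardware. It concerns worst-case keys supplied by an external routine, so structure in a trained layer may permit further savings. For cells narrower than $\log N$ addresses, part (a) gives only traffic $\Omega(\varphi Nd\,w/\ell)$, and we do not determine the optimum. The upper bounds use unlimited scratch space within a step. Finally, Algorithm 1 is analyzed for inputs fixed independently of its randomness, and we make no claim about how its errors propagate through the recurrence.

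## A Information Crossing the Tiles

We prove Theorem 4.1. We may assume $P<\infty$ and $h\ge3$. Let $\omega$ denote the random tape.

**The potential.** For a dyadic interval $I$, let

$$\mathcal F_I=(\omega,\ x_0,\dots,x_{N-1},\ y_0,\dots,y_{\max I}).$$

Let $Z_I$ consist of the fast state at the start of $I$, followed by the contents returned by all reads during $I$. Put $\Phi(I)=\mathbb H(Z_I\mid\mathcal F_I)$.

Given $\mathcal F_I$, one can replay the steps in $I$ from $Z_I$, and the replay determines where the string $Z_I$ ends. Its possible values are therefore prefix-free, which gives

$$\Phi(I)\le M+w\,\mathbb E[\text{number of reads during }I].$$

For a tile $(I,J)$, the string $Z_{I\cup J}$ is a function of $(Z_I,Z_J)$. Also $\mathcal F_{I\cup J}=\mathcal F_J=(\mathcal F_I,y_J)$. Hence

$$\Phi(I\cup J)\le\mathbb H(Z_I\mid\mathcal F_I,y_J)+\Phi(J)=\Phi(I)+\Phi(J)-\mathbb I(y_J;Z_I\mid\mathcal F_I).$$

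Sum this over all large tiles. Every potential cancels except those of the $N/n_0$ intervals of length $n_0$ and that of the whole sequence, which is nonnegative. Thus

$$\sum_{(I,J)}\mathbb I(y_J;Z_I\mid\mathcal F_I)\le wP+\frac{MN}{n_0}.\tag{1}$$

**The protocol.** Fix a large tile of size $n$. Make public the tape, all $x_t$ with $t\notin I$, and all $y_t$ with $t\le\max I$. Alice holds $x_I$, and Bob holds the remaining $y_t$.

1. Bob runs the preprocessing and all steps before $I$. He sends the fast state.
2. Alice runs the steps in $I$. For each probe, she sends a continuation bit, the probe's type and its address. If it reads a cell not yet written during $I$, Bob returns the contents. She ends with a stop bit and the fast state.
3. Bob runs the steps in $J$. He knows which cells Alice wrote. Whenever he reads a cell whose latest write was during $I$, he sends a continuation bit and the address, and Alice returns the contents. He ends with a stop bit and $n$ bits indicating which $\hat a_{t,1}$ are negative.

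Let $\Pi_{I,J}$ be the public data together with the transcript. Property 2 is immediate. For fixed public data, the private inputs are independent, and those producing a given transcript form a product set. This proves property 1.

**Information about keys.** Let $P_I$ be the expected number of probes during $I$. Let $F_{I,J}$ be the expected number of reads during $J$ of cells whose latest write was during $I$.

The variable $x_I$ is independent of the public data and Bob's input. Given these, Alice's bits form a prefix-free description of the transcript. Therefore

$$\mathbb I(x_I;\Pi_{I,J})\le(\ell+2)P_I+1+M+wF_{I,J}.\tag{2}$$

**Information about queries.** The public data together with $x_I$ make up $\mathcal F_I$, which is independent of $y_J$. Given $\mathcal F_I$, the string $Z_I$ determines the messages in phases 1 and 2 and everything Alice writes to memory. Together with Bob's bits in phase 3, it determines the whole transcript. Those bits are prefix-free, so

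$$\mathbb I(y_J;\Pi_{I,J})\le\mathbb I(y_J;Z_I\mid\mathcal F_I)+(\ell+1)F_{I,J}+1+n.\tag{3}$$

**Summing.** A read and the latest write to its cell are separated by at most one tile, so $\sum F_{I,J}\le P$. Also $\sum P_I\le KP$ and $\sum n=KN/2$. There are fewer than $N/n_0\le N^{1/3}$ large tiles. By (1)–(3), the sum in property 3 is at most

$$\big(2w+(\ell+2)K+\ell+1\big)P+(2M+2)N^{1/3}+\frac{KN}2.$$

Since $(\ell+2)K+\ell+1\le2\ell h$ and $M\le d\sqrt N$, the theorem follows. ∎

## B Finding One Correlated Pair

We prove Theorem 5.1. Norms on the cube use the uniform probability measure. We need the following consequence of Beckner's two-point inequality and product lemma.

**Beckner's inequality (1975).** *Let $1<p\le2$ and $p'=p/(p-1)$. For $g:\{\pm1\}^b\to\mathbb C$, define*

$$(Ug)(x)=\mathbb E_y\Big[g(y)\prod_{c=1}^b\big(1+\mathrm i\sqrt{p-1}\;x_cy_c\big)\Big].$$

*Then $\|Ug\|_{p'}\le\|g\|_p$.*

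Choose constants

$$\kappa=\frac1{16A^2\ln(4A)},\qquad\theta=\left(\frac{\kappa}{2\cdot200^2}\right)^2,\qquad\delta=\frac\theta{40}.$$

Throughout, $m$ and hence $b$ are sufficiently large in terms of $A$.

**Discarding exposed vectors.** Let $f_j(x)=2^b\Pr[X_j=x\mid\Pi]$ be the posterior density. Call $X_j$ *good* if $f_j(X_j)\le e^{\theta b}$. Define good $Y_t$ in the same way.

For each fixed $j$, the expectation of $\ln f_j(X_j)$ is $(\ln2)\,\mathbb I(X_j;\Pi)$. Its negative part has expectation at most 1, because $f\ln(1/f)\le1$. Markov's inequality gives

$$\Pr[X_j\text{ is not good}]\le\frac{\mathbb I(X_j;\Pi)+1}{\theta b}.$$

By independence, $\sum_j\mathbb I(X_j;\Pi)\le\mathbb I(X;\Pi)$, and likewise for $Y$. So for the random pair $(j,t)$, the event

$$E=\{X_j\text{ good},\ Y_t\text{ good},\ t\in T\}$$

has probability at least $0.6-(\delta b+2)/(\theta b)\ge0.55$.

Define the polynomial

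$$\Psi(z)=\mathbb E[\mathbf 1_E\,\Lambda_z(X_j,Y_t)]=\sum_{l\ge0}c_lz^l.$$

Its coefficients are real, and $\Psi(0)\ge0.55$. For real $0\le z\le\sqrt b$, we have $0\le\Psi(z)\le\Pr_z[t\in T]$.

**Growth on the imaginary axis.** Condition on $(\Pi,j,t)$. Let $f$ and $g$ be the posterior densities of $X_j$ and $Y_t$, set to zero wherever they exceed $e^{\theta b}$. By conditional independence, the conditional expectation of $\mathbf 1_E\Lambda_z$ is

$$\mathbf 1[t\in T]\cdot\mathbb E_{x,y}\big[f(x)g(y)\Lambda_z(x,y)\big],$$

where $x$ and $y$ are independent and uniform.

Take $z=\mathrm iv$ with $0<v\le\sqrt b$, and put $p=1+v^2/b$. By Hölder's and Beckner's inequalities, the expression has modulus at most $\|f\|_p\|g\|_p$. Moreover,

$$\|f\|_p^p\le e^{\theta b(p-1)}\,\mathbb Ef\le e^{\theta v^2},$$

and the same holds for $g$. Averaging, and using complex conjugation for negative $v$, gives

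$$|\Psi(\mathrm iv)|\le e^{2\theta v^2}\qquad(|v|\le\sqrt b).\tag{4}$$

**Growth near the real axis.** For real $a,a'$ with $|a|\le1/2$, we have $|1\pm(a+\mathrm ia')|\le1\pm a+a'^2$. With nothing planted, the coordinate products of $X_j$ and $Y_t$ are independent uniform signs. Hence

$$|\Psi(z)|\le\mathbb E|\Lambda_z|\le e^{(\operatorname{Im}z)^2}\qquad(|z|\le L:=\sqrt b/2).\tag{5}$$

**Growth in a disk.** Choose $\alpha\in(0,\pi/4)$ with $\sin^2\alpha=2\theta$. Consider the sector $\alpha\le\arg z\le\pi/2$, $|z|\le L$. By (4) and (5), $\ln|\Psi(z)|$ is at most $|z|^2\sin^2\alpha$ on its straight edges and at most $L^2$ on its arc.

Put $\zeta=ze^{-\mathrm i(\pi/4+\alpha/2)}$, so that $|\arg\zeta|\le\pi/4-\alpha/2$. Since $(2+\alpha)(\pi/4-\alpha/2)<\pi/2$, there is a constant $C_\alpha>0$ with

$$C_\alpha\operatorname{Re}\zeta^{2+\alpha}\ge|\zeta|^{2+\alpha}$$

throughout the sector. Consider the harmonic function

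$$H(z)=\sin\alpha\,\operatorname{Re}\zeta^2+C_\alpha L^{-\alpha}\operatorname{Re}\zeta^{2+\alpha}.$$

Both terms are nonnegative in the sector. The first equals $|z|^2\sin^2\alpha$ on the straight edges, and the second is at least $L^2$ on the arc. Since $\ln|\Psi|$ is subharmonic, the maximum principle gives

$$\ln|\Psi(z)|\le H(z)\le|z|^2\Big(\sqrt{2\theta}+C_\alpha(|z|/L)^\alpha\Big).$$

For $0\le\arg z\le\alpha$, inequality (5) directly gives $\ln|\Psi(z)|\le2\theta|z|^2$. The same argument applies in the other three quadrants. For large $b$, we conclude that

$$|\Psi(z)|\le e^{2\sqrt\theta\,|z|^2}\qquad(|z|\le b^{1/4}).\tag{6}$$

**A low-degree approximation.** Let $k=\lceil\kappa\tau^2\rceil$ and $\Psi_k(z)=\sum_{l\le k}c_lz^l$. We have $200\tau\le m^{1/2}\le b^{1/4}$. By (6) and the choice of $\theta$, $|\Psi|\le e^k$ on the circle of radius $200\tau$. Cauchy's estimate gives $|c_l|\le e^k(200\tau)^{-l}$. Therefore

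$$|\Psi(z)-\Psi_k(z)|\le e^k\sum_{l>k}100^{-l}\le\frac{6^{-k}}{99}\qquad(|z|\le2\tau).\tag{7}$$

**Proof of (ii).** The increasing affine map from $[\tau,2\tau]$ onto $[-1,1]$ sends $0$ to $-3$. By Chebyshev's extremal property, a real polynomial of degree at most $k$ that is bounded by 1 on $[-1,1]$ has modulus at most $(3+\sqrt8)^k\le6^k$ at $-3$.

Since $\Psi_k(0)\ge0.55$, some $z\in[\tau,2\tau]$ has $|\Psi_k(z)|\ge0.55\cdot6^{-k}$. Using (7) and $\Psi(z)\ge0$,

$$\Pr\nolimits_z[t\in T]\ge\Psi(z)\ge\tfrac12\,6^{-k}\ge\tfrac1{12}e^{-2\kappa\tau^2}\ge\tfrac1{12}e^{-\tau^2/A^2}.$$

**Averaging over pairs.** We use the standard four-cycle bound for bilinear forms. Let $W$ be the $m\times m$ matrix with $W_{jt}=\Lambda_z(X_j,Y_t)-1$.

For fixed $(X,Y,\Pi)$, the pairs $(j,t)$ satisfying $E$ form a product set. The sum of $W$ over such a set has modulus at most $m\|W\|_{\rm op}$. By Jensen's inequality,

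$$|\Psi(z)-\Psi(0)|^4\le\frac{\mathbb E\operatorname{tr}\big[(WW^*)^2\big]}{m^4}=\frac1{m^4}\sum_{j,j',t,t'}\mathbb E\big[W_{jt}\overline{W_{j't}}\,W_{j't'}\overline{W_{jt'}}\big].$$

Write $\chi_S(x)=\prod_{c\in S}x_c$ and expand

$$W_{jt}=\sum_{S\ne\emptyset}(z/\sqrt b)^{|S|}\chi_S(X_j)\chi_S(Y_t).$$

If $j\ne j'$ and $t\ne t'$, only products with four equal sets $S$ have nonzero expectation. Such a summand equals

$$(1+|z|^4/b^2)^b-1\le e^{|z|^4/b}-1.$$

There are at most $2m^3$ other summands. By Hölder's inequality, each has modulus at most $\mathbb E|W_{11}|^4$. This is at most $16e^{6|z|^2}$, because

$$\mathbb E|\Lambda_z|^4\le\big(1+6|z|^2/b+|z|^4/b^2\big)^b\le e^{6|z|^2}.$$

On the circle of radius $r_0=\sqrt{(\ln m)/12}$, these bounds and $b\ge m^2$ give $|\Psi(z)-\Psi(0)|^4\le33/\sqrt m$. Cauchy's estimate now yields

$$|c_l|\le3m^{-1/8}r_0^{-l}\qquad(l\ge1).\tag{8}$$

**Proof of (i).** If $\tau\le A\sqrt{\ln m}$, then $\tau/r_0\le4A$ and $k\le\kappa A^2\ln m+1$. In particular, $(4A)^k\le4Am^{1/16}$. By (8),

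$$|\Psi_k(\tau)-\Psi(0)|\le3m^{-1/8}\,k\,(4A)^k\le12Ak\,m^{-1/16}=o(1).$$

Together with (7), this gives $\Pr_\tau[t\in T]\ge\Psi(\tau)\ge0.55-1/99-o(1)\ge1/2$. ∎

## C The Hard Instance

We prove Theorem 3.1(a). Replacing $\eta$ by $\max\{\eta,e^{-\lambda^2}\}$ weakens the accuracy requirement. It leaves $\varphi$ unchanged because $\gamma\ge1$. We may therefore assume $u\le\lambda^2$. All $o(1)$ terms below are uniform in $d$, $\gamma$ and $\eta$.

### C.1 Construction

**Parameters.** Let $m$ be the power of two in $[h,2h)$. Set

$$\tau=100\sqrt{\lambda+u},\qquad R=\lceil1/\varphi\rceil,\qquad b=\Big\lfloor\frac d{2R}\Big\rfloor,\qquad\rho=\Big\lfloor\frac d{2h}\Big\rfloor,\qquad g=\frac{\gamma R\sqrt b}{\sqrt d}.$$

Since $\varphi\ge1/\lambda$, we have $R\le2/\varphi\le2\lambda$. Also $Rb\ge d/4$ and $\gamma^2R\ge\lambda^2/(\lambda+u)$. Using $d\ge h^3$, we obtain for large $N$

$$b\ge\frac{\varphi d}8\ge m^2,\qquad100\le\tau\le m^{1/4},\qquad g\tau\ge50\lambda,\qquad\frac\rho{R\sqrt b}\ge\frac{\sqrt h}{4\sqrt R}\ge\tau.\tag{9}$$

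**Keys and queries.** Divide the positions into consecutive blocks of length $m$. Encode the binary digits of each block's index as $h-\log m$ signs. The key and the query at position $t$ consist of the following coordinates.

1. Both contain the signs of the block index, each repeated $\rho$ times.
2. The key contains the product of these signs, repeated $2\rho$ times. The query contains its negative, repeated $2\rho$ times.
3. The key contains $R$ copies of $x_t$, and the query contains $R$ copies of $y_t$. All $x_t$ and $y_t$ are independent and uniform in $\{\pm1\}^b$.
4. The remaining coordinates are $+1$ in both.

Items 1 and 2 together use at most $d/2$ coordinates, as does item 3.

Let $G_{jt}=\langle x_j,y_t\rangle/\sqrt b$. Let $r$ be the Hamming distance between the block indices of $j$ and $t$. Then

$$\langle q_t,k_j\rangle=S_0-\Delta(r)+R\sqrt b\,G_{jt},$$

where

$$S_0=d-2\rho-Rb,\qquad\Delta(r)=2\rho\big(r+(-1)^r\big).$$

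Write $\bar r=\max\{r,1\}$. We have $\Delta(1)=0$, and $\Delta(r)\ge\rho\bar r$ for $r\ne1$.

**Temporary keys and values.** The number $S_0+R\sqrt b\,\tau/4$ lies in $[0,d]$. Obtain $k_t^{\rm temp}$ by flipping a fixed set of coordinates of $q_t$, so that $\langle q_t,k_t^{\rm temp}\rangle$ is within 1 of this number. Then

$$s(q_t,k_j)-s(q_t,k_t^{\rm temp})=g\Big(G_{jt}-\frac\tau4-\frac{\Delta(r)}{R\sqrt b}+e_0\Big),\qquad|e_0|\le1.\tag{10}$$

Every persistent value is the all-$(+1)$ vector. Every temporary value is the all-$(-1)$ vector.

### C.2 Proof of the lower bound

**With nothing planted, the temporary key dominates.** Fix $t$. At most $mh^r\le2h^{2\bar r}$ positions lie at block distance $r$. By Hoeffding's inequality,

$$\Pr[G_{jt}>\tau\bar r/8]\le e^{-\tau^2\bar r^2/128}\le h^{-78\bar r}.$$

A union bound shows that, with probability $1-o(1)$, every $j<t$ has $G_{jt}\le\tau\bar r/8$.

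On this event, (9) bounds the difference (10) by $-g\tau\bar r/10\le-5\lambda\bar r$. The total weight of the persistent keys, relative to the temporary key, is then at most

$$\sum_{r\ge0}2h^{2\bar r}h^{-5\bar r}=o(1).$$

Thus $a_{t,1}=-1+o(1)$. Since $\varepsilon<1$ is fixed, an accurate algorithm satisfies

$$\Pr[\hat a_{t,1}<0]\ge1-\eta-o(1)\ge0.6.\tag{11}$$

**One correlated key reverses the output.** Suppose some $j<t$ at block distance 1 has $G_{jt}\ge\tau/2$. Then (10) is at least $g\tau/5\ge10\lambda$, so $a_{t,1}=1-o(1)$. On every such input,

$$\Pr[\hat a_{t,1}<0]\le\eta.\tag{12}$$

**Every large tile carries information.** Take $\delta$ from Theorem 5.1 with $A=200$. We claim that every large tile $(I,J)$ of size $n$ satisfies

$$\mathbb I(x_I;\Pi_{I,J})+\mathbb I(y_J;\Pi_{I,J})>\delta nb.\tag{13}$$

Suppose this fails for some tile. Match each block $B\subseteq I$ with the block $B+n\subseteq J$. Their indices differ in exactly one digit. Mutual information is superadditive over independent variables, so some matched pair has

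$$\mathbb I(x_B;\Pi_{I,J})+\mathbb I(y_{B+n};\Pi_{I,J})\le\delta mb.$$

Let $T=\{t\in B+n:\hat a_{t,1}<0\}$. By Theorem 4.1, (9) and (11), Theorem 5.1 applies to $X=x_B$ and $Y=y_{B+n}$.

Planting changes only the law of the input, and the tape remains independent of the input and of $(j,t)$. For $z\in[\tau,2\tau]$, Hoeffding's inequality gives $\Pr_z[G_{jt}<\tau/2]\le e^{-\tau^2/8}$. Hence (12) implies

$$\Pr\nolimits_z[t\in T]\le\eta+e^{-\tau^2/8}\qquad(\tau\le z\le2\tau).\tag{14}$$

There are two cases.

- If $u\le\lambda$, then $\tau\le200\sqrt{\ln m}$. Theorem 5.1(i) gives $\Pr_\tau[t\in T]\ge1/2$, whereas (14) gives at most $1/3+o(1)$.
- If $u>\lambda$, then $\tau^2/200^2\le u/2$. Theorem 5.1(ii) gives a $z$ with $\Pr_z[t\in T]\ge e^{-u/2}/12$, whereas (14) gives at most $2e^{-u}$.

Both cases are contradictory for large $N$. This proves (13).

**Conclusion.** Sum (13) over the large tiles and apply Theorem 4.1:

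$$\frac{\delta bKN}2\le2(w+\ell h)P+4dN^{5/6}+\frac{KN}2.$$

The last two terms are $o(bKN)$, because $d\le8\lambda b$ and $b\to\infty$. Using $b\ge\varphi d/8$ and $K\ge h/4$, we get

$$(w+\ell h)P\ge\frac{\delta bKN}8\ge\frac\delta{256}\,\varphi\,Ndh.$$

Here $P$ is averaged over the random input, so some fixed input attains the bound. ∎

**Remark.** Take $\gamma=\sqrt d$ and $\eta=1/3$, so that $\varphi=1$. On the event used for (11), every persistent key scores below the temporary key. On the inputs used for (12), some persistent key scores above it. The same proof therefore gives $(w+\ell h)P=\Omega(Ndh)$ for deciding, with error $1/3$ at each step, whether $\max_{j<t}\langle q_t,k_j\rangle$ exceeds a fixed threshold.

## D The Matching Algorithms

We prove Theorem 3.1(b). Constants in this appendix may depend on $\varepsilon$.

Both algorithms store vectors in position order. They process a tile $(I,J)$ at the end of step $\max I$. Accessing a contiguous string of $B$ bits costs $O(B+w)$ traffic, and $w\le d$. Both algorithms occupy $O(Ndh)$ bits, which fit in the available memory for large $N$.

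### D.1 The case $\varphi=1$

For each tile, read its keys, values and queries. For each $t\in J$, write a separate record containing:

- the largest inner product $\langle q_t,k_j\rangle$ over $j\in I$;
- the tile's softmax normalizer divided by its largest term, which lies in $[1,N]$, to relative error $\varepsilon/8$;
- the attention output restricted to $I$, to error $\varepsilon/4$ in each coordinate.

A record has $O(d)$ bits. Step $t$ reads its at most $h$ records and merges them with the temporary pair.

The normalized weights of the records have total absolute error at most $2(\varepsilon/8)/(1-\varepsilon/8)\le\varepsilon/2$. Every output coordinate therefore has error at most $\varepsilon$, deterministically. Tile sizes sum to $Nh/2$, so the traffic is $O(Ndh)$.

### D.2 The case $\varphi<1$

Here $u<\lambda^2$ and $\varphi=\gamma^2(\lambda+u)/\lambda^2\ge1/\lambda$. We analyze Algorithm 1.

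**Estimated scores.** Let $b'=\lceil32\varphi d\rceil$, and let $c_1,\dots,c_{b'}$ be the sampled coordinates. Define

$$\hat s(q,k)=\frac{\gamma\sqrt d}{b'}\sum_{l=1}^{b'}q_{c_l}k_{c_l}.$$

Fix a position $t$, and let $j$ range over its keys, including the temporary one. Let $\xi_j$ be the estimated score minus the true score. It has mean zero, and Hoeffding's lemma gives, for every real $\nu$,

$$\mathbb Ee^{\nu\xi_j}\le e^{\nu^2\sigma^2/2},\qquad\sigma^2=\frac{\gamma^2d}{b'}\le\frac{\lambda^2}{32(\lambda+u)}.$$

**Quality of the sampling distribution.** Let $p_j$ and $\hat p_j$ be the true and estimated softmax weights. Put $U_\pm=\sum_jp_je^{\pm\xi_j}$. Then $\hat p_j=p_je^{\xi_j}/U_+$, so

$$\sum_jp_j^2/\hat p_j=U_+U_-.$$

Take $\nu=8(\lambda+u)/\lambda\ge1$. Jensen's inequality gives $\mathbb EU_\pm^\nu\le e^{\nu^2\sigma^2/2}$, whatever the dependence among the $\xi_j$. By Markov's inequality,

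$$\Pr[U_\pm>e^{\lambda/4}]\le e^{-\nu\lambda/4+\nu^2\sigma^2/2}\le e^{-(\lambda+u)}=\eta/h.$$

Thus, except with probability $2\eta/h$,

$$\sum_jp_j^2/\hat p_j\le\sqrt h.\tag{15}$$

**Accuracy.** Condition on sampled coordinates satisfying (15). Fix an output coordinate, and write $v_j$ and $a$ for the corresponding coordinates of the values and of $a_t$.

A group consists of $n_1=\lceil80\sqrt h/\varepsilon^2\rceil$ independent samples from $\hat p$. The algorithm's weights $e^{-\xi_j}$ are proportional to $p_j/\hat p_j$. The error of the group's weighted average is therefore

$$\frac{n_1^{-1}\sum_{\text{samples }j}(p_j/\hat p_j)(v_j-a)}{n_1^{-1}\sum_{\text{samples }j}p_j/\hat p_j}.$$

The numerator has mean 0 and variance at most $4\sqrt h/n_1$. The denominator has mean 1 and variance at most $\sqrt h/n_1$. By Chebyshev's inequality, with probability at least $3/4$ the numerator has modulus at most $\varepsilon/2$ and the denominator is at least $1/2$. In that case the error is at most $\varepsilon$.

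Use $n_2$ independent groups, where $n_2$ is the least odd integer at least $8(u+1)$. By Hoeffding's inequality, their median fails with probability at most $e^{-n_2/8}\le\eta/e$. The total failure probability is at most $2\eta/h+\eta/e\le\eta$.

**Maintaining the samples.** Each query needs $S=n_1n_2=O(\sqrt h\,\lambda^2)$ samples. We use the Gumbel-max rule. The tape supplies an independent standard Gumbel variable for each triple of query, key and sample number. The key maximizing its estimated score plus this variable has law $\hat p$.

For each query and sample number, store the index and the sketched inner product of the best key so far, starting with the temporary key. These records take $O(S(h+\log d))$ bits per query and are stored contiguously in position order. A tile reads the sketches of its keys and queries, and updates the records of its queries.

**Traffic.** All tiles together cost

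$$O\big(Nh\,[\,b'+S(h+\log d)\,]+Nw\big).$$

Storing the incoming vectors and fetching the sampled keys and values costs $O(NSd)$. Since $d\ge h^3$ and $\varphi\ge1/\lambda$, we have $S(h+\log d)=O(\varphi d)$ and $S=O(\varphi h)$. The total traffic is $O(\varphi Ndh)$. ∎
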